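# Simultaneous input & state estimation, stability margins and sharp error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous input and state estimation (SISE) recovers the state of a linear plant driven by an unmodeled input. For time-invariant plants with positive definite noise covariances, SISE is known to be stable exactly when a pencil $E-\lambda F$, built from the plant and the covariances, has full column rank on the closed unit disc. This test does not say how large the error is. We give its sharp quantitative form for such plants, with any feedthrough. Suppose that $\|F\|\le f$ and that the least singular value of the pencil on the disc is at least $\delta>0$, and put $\mu=f^2/\delta^2$. Then, in every dimension, the limiting error covariance has norm at most $(e^\mu-1)/f^2$ and the filter poles have modulus at most $f/(f+\delta)$. Neither bound can be lowered. The first is approached with one input and two measurements, whereas square plants obey the bound $1/\delta^2$. When $\operatorname{rank}F\le\nu$, with $\nu\ge2$, we determine the worst value of $1+f^2\|P_\infty\|$ within a factor polynomial in $\nu$. For large $\mu$, the worst-case settling time and the smoothing lag needed to remove the exponential are both asymptotic to $\mu$.

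## 1 Introduction

SISE algorithms estimate the state $x_t$ and the disturbance $d_t$ of a linear system from noisy measurements, without bias for any disturbance sequence. The state filter is due to Kitanidis [1]. Gillijns and De Moor [2,3] gave joint estimators for zero and full-rank feedthrough, and Yong, Zhu and Frazzoli [4] unified them.

The qualitative stability theory is well developed. Conditions on invariant zeros appear in [4,5,6]. Abooshahab, Alyaseen, Bitmead and Hovd [7] place the poles of the square filter at the transmission zeros. For non-square plants, they prove that a detectability condition is necessary and sufficient for a convergent covariance and a stable limiting filter. Delayed estimation is treated in [8], and the stability of the underlying Kalman filter without stabilizability in [9]. These theorems decide whether a filter is stable. They do not say what is guaranteed when their test is passed by a given margin.

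Margins of this kind go back to Eising [10]. A small margin is known to force a large Riccati solution; see Gahinet and Laub [11]. The converse is harder. Tsiamis and Pappas [12] exhibit chains of length $n$ with controllability margin of order $1/n$ and exponentially ill-conditioned Gramians. Riccati bounds exponential in the controllability index appear in [13].

The converse is also a matrix corona problem. For general bounded analytic matrices there is no dimension-free corona bound [14]. Treil and Wick [15] obtain dimension-free estimates that are exponential in a curvature potential. For a pencil that potential is at most $\mu$, so an upper bound of the form $e^{O(\mu)}$ is within reach of their method. To our knowledge, neither the exact bound nor the fact that an exponent of order $\delta^{-2}$ occurs has been established, even for the ordinary Kalman filter.

### Contributions & organization

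We strengthen the stability theorem of [7, Theorem 2], and its feedthrough counterpart, to best possible bounds on the covariance and the poles in terms of the margin.

Section 2 puts the SISE algorithms in a common form and defines the margin. The plant is time-invariant and the noise covariances are positive definite. Section 3 contains the main theorem, its sharpness and its refinement for fixed order. Section 4 treats smoothing and transients. Section 5 carries the covariance bound over to semidefinite process noise and shows that exponential growth also occurs for well-scaled plants. Section 6 relates the results to left inversion and concludes. Proofs are collected in the Appendix.

## 2 Problem statement

Consider the real time-invariant plant
$$x_{t+1}=Ax_t+Gd_t+w_t,\qquad y_t=Cx_t+Hd_t+v_t,\tag{1}$$
with $n$ states, $m$ unknown inputs and $p$ measurements. The noises are zero-mean, white and mutually uncorrelated, with covariances $Q$ and $R$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

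**Assumption 1.** $Q>0$, $R>0$ and $\operatorname{rank}\begin{bmatrix}G\\H\end{bmatrix}=m$.

As in [4], an invertible change of output gives
$$y_{1,t}=C_1x_t+H_1d_t+v_{1,t},\qquad y_{2,t}=C_2x_t+v_{2,t}.$$
Here $H_1$ has full row rank, and $v_1,v_2$ are uncorrelated with covariances $R_1,R_2$. Either block may be empty. Define
$$E_0=\begin{bmatrix}I\\0\\C_2\end{bmatrix},\quad F_0=\begin{bmatrix}A\\C_1\\0\end{bmatrix},\quad G_0=\begin{bmatrix}G\\H_1\\0\end{bmatrix},\quad \Sigma=\operatorname{diag}(Q,R_1,R_2).$$
Let the rows of $N$ be a basis of the left null space of $G_0$, scaled so that $N\Sigma N^T=I$. The matrices $E=NE_0$ and $F=NF_0$ have size $(n+p-m)\times n$, and (1) yields
$$Ex_t-Fx_{t-1}=\eta_t+\xi_t.\tag{2}$$
The signal $\eta_t=N[0;-y_{1,t-1};y_{2,t}]$ is measured, and $\xi_t=N[w_{t-1};v_{1,t-1};-v_{2,t}]$ is white with unit covariance.

SISE starts from an unbiased estimate $\hat x_0$ whose error has covariance $P_0\ge0$ and is uncorrelated with $\{\xi_t\}_{t\ge1}$. Its state estimate $\hat x_t$ is the minimum-variance unbiased linear function of $\hat x_{t-1}$, $y_{1,t-1}$ and $y_{2,t}$. This is the state estimate of the unified filter ULISE of [4], which contains [2,3] as special cases.

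To compute it, consider $K_1\hat x_{t-1}-K_2y_{1,t-1}+K_3y_{2,t}$ and put $K=[I-K_3C_2,\ K_2,\ K_3]$. Then $KE_0=I$. Unbiasedness for all $x_{t-1}$ and $d_{t-1}$ means $KG_0=0$ and $K_1=KF_0$. The unbiased estimates are therefore $L(F\hat x_{t-1}+\eta_t)$ with $LE=I$, and their error covariance is $L(I+FP_{t-1}F^T)L^T$. They exist precisely under the following condition.

**Assumption 2.** $E$ has full column rank.

For $H=0$ this is $\operatorname{rank}CG=m$. It holds automatically when $\operatorname{rank}H=m$. The Gauss–Markov theorem now gives SISE in the familiar form of a descriptor Kalman filter [16]:
$$P_t=\left[E^T(I+FP_{t-1}F^T)^{-1}E\right]^{-1},\tag{3}$$
$$L_t=P_tE^T(I+FP_{t-1}F^T)^{-1},\qquad \hat x_t=L_t(F\hat x_{t-1}+\eta_t).\tag{4}$$
The SISE system matrix is $L_tF$.

Define the pencil and its *margin* by
$$M(\lambda)=E-\lambda F,\qquad \delta_0=\min_{|\lambda|\le1}\sigma_{\min}(M(\lambda)).$$
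In terms of the plant,
$$|M(\lambda)x|^2=\min_d\left\{|x-\lambda Ax-Gd|^2_{Q^{-1}}+|\lambda C_1x+H_1d|^2_{R_1^{-1}}+|C_2x|^2_{R_2^{-1}}\right\}.$$
Thus $\delta_0>0$ if and only if Assumption 2 holds and $\begin{bmatrix}zI-A&-G\\C&H\end{bmatrix}$ has full column rank for $|z|\ge1$. The number $\delta_0$ is the norm of the smallest complex perturbation of $E$ that makes $M$ lose rank in the closed disc.

For $f,\delta>0$, we call a plant **of class $(f,\delta)$** if it satisfies Assumption 1, $\|F\|\le f$ and $\delta_0\ge\delta$. No dimension is fixed in this definition. Throughout,
$$\mu=f^2/\delta^2.$$

## 3 Stability with a margin

### 3.1 Square case

Take a plant of class $(f,\delta)$ with $p=m$. Then $L_t=E^{-1}$, and $\Phi=E^{-1}F$ is stable because $M$ is invertible on the closed disc. Since $M(\lambda)^{-1}=\sum_j\lambda^j\Phi^jE^{-1}$, Parseval's identity gives
$$P_\infty=\frac1{2\pi}\int_0^{2\pi}M(e^{i\theta})^{-1}M(e^{i\theta})^{-*}\,d\theta\le\delta^{-2}I.\tag{5}$$
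For square plants, the error is therefore at most polynomial in the inverse margin.

### 3.2 Non-square case

With surplus measurements, $M(\lambda)$ still has a left inverse of norm at most $1/\delta$ at each point of the disc. That inverse need not be analytic, so it need not define a causal filter. The main theorem bounds the cost of causality.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\delta_0=0$, then $\|P_t\|\to\infty$ for every $P_0\ge0$.*

*(ii) If $\delta_0>0$, then $P_t$ converges to a limit $P_\infty$ independent of $P_0$. If the plant is of class $(f,\delta)$, then*
$$\frac1{\delta_0(\delta_0+2f)}\ \le\ \|P_\infty\|\ \le\ \frac{e^{f^2/\delta^2}-1}{f^2},\tag{6}$$
*and every eigenvalue $\alpha$ of the limiting system matrix $L_\infty F$ satisfies*
$$|\alpha|\le\frac f{f+\delta}.\tag{7}$$

The equivalence of stability and $\delta_0>0$ is the known qualitative statement [4,5,7]. The lower bound in (6) is elementary and is of the type in [11]. The principal assertion is the upper bound.

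**Theorem 2.** *Let $f,\delta>0$.*

*(i) The supremum of $\|P_\infty\|$ over plants of class $(f,\delta)$ equals $(e^\mu-1)/f^2$. It is unchanged if we require $H=0$, $m=1$ and $p=2$.*

*(ii) Some plant with $\|F\|=f$ and $\delta_0=\delta$ attains both the lower bound in (6) and the bound (7).*

The plants in part (i) are chains with a sensor at each end. Fix an integer $\nu\ge2$ and $\varepsilon>0$. Put $\delta'=\delta+\varepsilon$, $b_0=\varepsilon$, and $b_k=\delta'\sqrt k$ for $k\ge1$. With superscripts denoting components, take
$$\begin{aligned}x^k_{t+1}&=(f/b_k)\,x^{k+1}_t+w^k_t,\qquad 0\le k<\nu,\\ x^\nu_{t+1}&=d_t+w^\nu_t,\\ y_t&=[\delta'x^0_t;\ b_\nu x^\nu_t]+v_t,\end{aligned}\tag{8}$$
where $Q=\operatorname{diag}(b_0^{-2},\dots,b_{\nu-1}^{-2},1)$ and $R=I$.

The sensor on $x^0$ keeps the margin large, but it reports one step too late to help in estimating $x^1_t$. One surplus measurement thus changes the worst-case bound on $f^2\|P_\infty\|$ from $\mu$ to $e^\mu-1$. An extra sensor never increases the error. It can, however, increase the margin far more than it reduces the error.

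### 3.3 Non-square case of fixed order

The supremum in Theorem 2 is approached by long chains. For fixed order, the exponential is replaced by its Taylor polynomial
$$e_\nu(\mu)=\sum_{k=0}^\nu\frac{\mu^k}{k!}.$$
The relevant order is $\operatorname{rank}F$. It is at most $n$, and at most $n-m$ when $H=0$.

**Theorem 3.** *Let $\nu\ge2$. Over plants of class $(f,\delta)$ with $\operatorname{rank}F\le\nu$,*
$$e_\nu(\mu)\ \le\ \sup\left(1+f^2\|P_\infty\|\right)\ \le\ 28\,\nu^{5/2}e_\nu(\mu).$$
*The lower bound holds already for $H=0$, $m=1$, $p=2$ and $n=\nu+1$.*

For fixed $\nu$ and $f$, the worst covariance therefore has exact order $\delta^{-2\nu}$ as $\delta\to0$. The dimension-free behavior takes over near $\nu=\mu$.

## 4 Smoothing and transients

### 4.1 Fixed-lag smoothing

Let $x_0$ be known. Least squares applied to (2) at times $1,\dots,t$ gives the minimum-variance unbiased linear estimate of $x_{t-\ell}$. Denote the limit of its error covariance as $t\to\infty$ by $S_\ell$, so that $S_0=P_\infty$. Put
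$$\mathcal I(\theta)=1-\theta+\theta\log\theta,\qquad \mathcal I(0)=1,\qquad \pi_\ell=e^{-\mu}\sum_{k>\ell}\frac{\mu^k}{k!}.$$

**Theorem 4.** *For plants of class $(f,\delta)$, the limit $S_\ell$ exists and the following hold.*

*(i) If $\ell\ge\mu$, then $\|S_\ell\|\le8/\delta^2$.*

*(ii) If $0\le\ell\le\mu$, the supremum over the class satisfies*
$$\pi_\ell\,e^{\mu\mathcal I(\ell/\mu)}\ \le\ \sup f^2\|S_\ell\|\ \le\ \mu(1+\sqrt\mu)^2e^{\mu\mathcal I(\ell/\mu)}.$$

A lag of $\lceil\mu\rceil$ restores the square-case bound (5) within a factor of eight. If instead $\mu\to\infty$ and $\ell/\mu\to\theta<1$, then $\pi_\ell\to1$. The worst case then remains exponential, with exact rate $\mathcal I(\theta)>0$.

### 4.2 Settling time

The pole bound (7) suggests a time constant of order $\sqrt\mu$. The covariance can take much longer to settle.

**Theorem 5.** *For a plant of class $(f,\delta)$ with $\mu\ge1$, every $P_0\ge0$ and every integer $t\ge\mu$,*
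$$\frac{P_\infty}{1+70\mu\,\epsilon_t}\le P_t\le\left(1+6f^2\|P_0\|\epsilon_t\right)P_\infty,\qquad \epsilon_t=\exp\left(-\frac{t-\mu}{4\sqrt\mu}\right).$$
*For the chains (8) with $P_0=0$ and any $t\ge1$, the ratio of the error variance of $x^1$ at time $t$ to its limiting value tends to*
$$\frac{e_t(\mu)-1}{e^\mu-1}$$
*as $\varepsilon\to0$ and $\nu\to\infty$.*

For bounded $f^2\|P_0\|$, any fixed relative accuracy is thus reached by time $\mu+O(\sqrt\mu\log\mu)$. The leading term cannot be reduced, since the last ratio tends to zero when $\mu\to\infty$ and $t\le\theta\mu$ with $\theta<1$.

## 5 Upshots

### 5.1 Semidefinite process noise and Kalman filtering

The theorems of [7] allow $Q\ge0$ with $[A,Q]$ reachable. Our covariance upper bound extends to every $Q\ge0$. Choose a positive definite $\bar Q\ge Q$. The set of unbiased updates does not depend on $Q$, and the covariance of each is monotone in $Q$ and $P_{t-1}$. By induction, $P_t$ is at most the covariance obtained with $\bar Q$. Hence
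$$\limsup_{t\to\infty}\|P_t\|\le(e^\mu-1)/f^2$$
whenever the plant with $\bar Q$ is of class $(f,\delta)$. Positivity of the margin does not depend on the choice of $\bar Q$. We do not claim the pole and transient bounds for singular $Q$.

The case $m=0$ is the Kalman filter, with $E=[Q^{-1/2};R^{-1/2}C]$ and $F=[Q^{-1/2}A;0]$. There, (6) is a quantitative Hautus test. The upper bound is again sharp: remove $d_t$ and the second sensor from (8), and give $w^\nu$ variance $b_\nu^{-2}$. The pencil is unchanged.

### 5.2 Well-scaled plants

The exponent $\delta^{-2}$ does not depend on the large coefficients in (8). Take the same chain with gains $a_k=\sqrt{3-k/\nu}$ in place of $f/b_k$, output $y_t=2[x^0_t;x^\nu_t]+v_t$, and $Q=I$, $R=I$. Then $\|A\|=\sqrt3$, $\|C\|=2$ and
$$|M(\lambda)x|^2=4|x^0|^2+4|x^\nu|^2+\sum_{k<\nu}|x^k-\lambda a_kx^{k+1}|^2.$$
Apply the identity $|u-cv|^2=(1-|c|^2)(|u|^2-|v|^2)+|\bar cu-v|^2$ to each term of the sum, drop the last square, and sum by parts. This gives $|M(\lambda)x|^2\ge|\lambda|^2|x|^2/\nu$. Also $|M(\lambda)x|\ge(1-\sqrt3|\lambda|)|x|$. Splitting at $|\lambda|=1/3$ gives $\delta_0\ge1/(3\sqrt\nu)$.

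By (3), the limiting error variances satisfy $p_\nu=1/4$ and $p_k=1+a_k^2p_{k+1}$ for $1\le k<\nu$. Therefore
$$\|P_\infty\|\ge2^{\nu-3}\ge\tfrac18\,2^{1/(9\delta_0^2)}.$$

## 6 Left inversion and SISE

The limiting filter has transfer function $(I-\lambda L_\infty F)^{-1}L_\infty$, which is an analytic left inverse of $M(\lambda)$. For square plants this inverse is unique, and the margin controls it directly. For non-square plants, passing from pointwise left inverses to an analytic one can multiply the variance bound by as much as $(e^\mu-1)/\mu$, and by no more. The same number $\mu$ governs the worst-case smoothing lag and settling time.

The exact supremum for fixed order remains open, since Theorem 3 determines it only within a polynomial factor. We also make no claim for time-varying plants.

## 7 Appendix

### Preliminaries

In this appendix, $x=(x_j)_{j\ge0}$ is a deterministic sequence in $\mathbb R^n$, with $j$ counting backwards in time. Its *residual* is $r_j=Ex_j-Fx_{j+1}$. For $0<\sigma\le1$, put $\|x\|_\sigma^2=\sum_j\sigma^{-j}|x_j|^2$. We omit the subscript when $\sigma=1$. For $t\ge1$, define
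$$V_{\sigma,t}(x_0)=\min\left\{\|r\|_\sigma^2:\ x_0\text{ given},\ x_j=0\text{ for }j\ge t\right\}.$$

By the matrix inversion lemma, (3) implies, for $t\ge2$ and $u\in\mathbb C^n$,
$$u^*P_t^{-1}u=\min_{u'}\left\{|Eu-Fu'|^2+u'^*P_{t-1}^{-1}u'\right\}.\tag{9}$$
Let $P^0_t$ be the solution of (3) with $P_0=0$. Since $(P_1^0)^{-1}=E^TE$, induction gives
$$V_{1,t}(x_0)=x_0^T(P_t^0)^{-1}x_0.\tag{10}$$

Lemmas 1–3 use only the bounds $\|F\|\le f$ and $\sigma_{\min}(M(\lambda))\ge\delta$ for $|\lambda|\le1$.

**Lemma 1.** *If $\|x\|_\sigma<\infty$, then $\|r\|_\sigma^2+\sigma|Fx_0|^2\ge\delta^2\|x\|_\sigma^2$.*

*Proof.* Put $r_{-1}=-Fx_0$. Then
$$\sum_{j\ge-1}\sigma^{-j/2}r_je^{ij\theta}=M(\sqrt\sigma e^{-i\theta})\sum_{j\ge0}\sigma^{-j/2}x_je^{ij\theta}.$$
Apply Parseval's identity. $\square$

The next lemma is the main step. It varies the radius $\sqrt\sigma$ of the disc and shows that the logarithm of the optimal cost is nearly convex in $\log\sigma$. The strategy of obtaining a sharp $L^2$ constant from convexity along a family of domains is that of Berndtsson and Lempert [17]. Here the argument is finite-dimensional.

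**Lemma 2.** *For $t\ge1$ and $0<\sigma\le1$:*

*(a) $I+f^2P_t^0\le e^\mu I$;*

*(b) $V_{\sigma,t}\le e^{\mu(1-\sigma)}V_{1,t}$.*

*Proof.* Write $\sigma=e^\tau$. On finite sequences $g=(g_k)_{k\ge0}$, use the inner product $\langle g,\tilde g\rangle_\sigma=\sum_k\sigma^{-k}g_k^T\tilde g_k$, and define $(Dg)_k=kg_k$. Consider
$$J(\tau)=\min_u\|g^\circ+Tu\|_\sigma^2,$$
where $T$ is injective, $g^\circ$ is not in its range, and neither depends on $\tau$. Then $J$ is positive and rational in $\sigma$.

The minimizing $g=g^\circ+Tu$ is smooth in $\tau$ and is orthogonal to the range of $T$. Its derivative $\dot g$ lies in that range. Differentiating the orthogonality relation gives
$$\langle\dot g,Tu\rangle_\sigma=\langle Dg,Tu\rangle_\sigma\quad\text{for all }u.$$
Thus $\dot g$ is the orthogonal projection of $Dg$ onto the range of $T$. It follows that
$$\dot J=-\langle Dg,g\rangle_\sigma,\qquad \ddot J=\|Dg\|_\sigma^2-2\|\dot g\|_\sigma^2.$$
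Since $g\perp\dot g$, Bessel's inequality gives $\|Dg\|_\sigma^2\ge\|\dot g\|_\sigma^2+\dot J^2/J$. Hence
$$(\log J)''\ge-\|\dot g\|_\sigma^2/J.$$

Suppose that for each $u$ there is a $\tilde u$ with
$$\|DTu-T\tilde u\|_\sigma\le\sqrt{\mu\sigma}\,\|Tu\|_\sigma.\tag{11}$$
Taking $Tu=\dot g$, we obtain
$$\|\dot g\|_\sigma^2=\langle g,DTu-T\tilde u\rangle_\sigma\le\sqrt{\mu\sigma J}\,\|\dot g\|_\sigma.$$
Therefore $(\log J)''\ge-\mu e^\tau$ for $\tau\le0$.

Suppose also that $J$ stays between positive constants as $\sigma\to0$. Being rational, it is then analytic and nonzero at $\sigma=0$. So $(\log J)'\to0$ as $\tau\to-\infty$, and $(\log J)'\ge-\mu e^\tau$. A second integration yields
$$J(\tau)\le e^{\mu(1-\sigma)}J(0).\tag{12}$$
We verify the two suppositions for two choices of $g^\circ$ and $T$.

*(a)* Fix $a\ne0$. Let $x_0,\dots,x_{t-1}$ be free and $x_t=0$. Put
$$g_0=f(a-x_0),\qquad g_k=Ex_{k-1}-Fx_k\quad(1\le k\le t).$$
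Thus $(Tu)_0=-fu_0$ and $(Tu)_k=Eu_{k-1}-Fu_k$. Since $f|u_0|\ge|Fu_0|$, Lemma 1 gives
$$\|Tu\|_\sigma^2\ge\sigma^{-1}\delta^2\|u\|_\sigma^2.$$
With $\tilde u_j=(j+1)u_j$, we have
$$DTu-T\tilde u=(fu_0,Fu_1,Fu_2,\dots).$$
Its norm is at most $f\|u\|_\sigma$, which proves (11).

Moreover, $J=\min_{x_0}\{f^2|a-x_0|^2+\sigma^{-1}V_{\sigma,t}(x_0)\}$. Using $V_{\sigma,t}\ge V_{1,t}$ and (10),
$$a^T(f^{-2}I+\sigma P_t^0)^{-1}a\le J\le f^2|a|^2,$$
with equality on the left at $\sigma=1$. So $J>0$, and $J\to f^2|a|^2$ as $\sigma\to0$. In this limit, (12) reads
$$f^2|a|^2\le e^\mu a^T(f^{-2}I+P_t^0)^{-1}a.$$
Since $a$ is arbitrary, (a) follows.

*(b)* Fix $x_0\ne0$, let $x_1,\dots,x_{t-1}$ be free, and put $g_k=r_k$. Now $(Tu)_k=Eu_k-Fu_{k+1}$ with $u_0=u_t=0$. Lemma 1 gives $\|Tu\|_\sigma\ge\delta\|u\|_\sigma$. With $\tilde u_j=ju_j$, we have $(DTu-T\tilde u)_k=Fu_{k+1}$. This sequence has norm at most $f\sqrt\sigma\|u\|_\sigma$, which proves (11).

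Finally, $J=V_{\sigma,t}(x_0)$ lies between $V_{1,t}(x_0)>0$ and $|Ex_0|^2$. Thus (12) gives (b). $\square$

### Proof of Theorem 1

*Divergence and the lower bound.* Take any $f>0$ with $\|F\|\le f$. Choose $|\lambda|\le1$ and a unit vector $u$ with $|M(\lambda)u|=\delta_0$. Put $\omega_t=u^*P_t^{-1}u$. For $0\le c<1$, the choice $u'=c\lambda u$ in (9) gives
$$\omega_t\le(\delta_0+(1-c)f)^2+c^2\omega_{t-1}.$$
Hence
$$\limsup_t\omega_t\le\frac{(\delta_0+(1-c)f)^2}{1-c^2}.$$
If $\delta_0=0$, letting $c\to1$ shows that $\omega_t\to0$. If $\delta_0>0$, the choice $c=f/(f+\delta_0)$ makes the right side $\delta_0(\delta_0+2f)$. Since $\|P_t\|\ge1/\omega_t$, this proves (i), and also the lower bound in (6) once convergence is shown.

*Convergence and the upper bound.* The map (3) is monotone, so $P^0_t$ increases. By Lemma 2(a), it converges to a fixed point $P=P_\infty>0$ that satisfies the upper bound in (6).

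Let $L$ be the corresponding gain and put $\Phi=LF$. Then
$$P=\Phi P\Phi^T+LL^T.$$
Since $LE=I$, we have $LL^T>0$, so $\Phi$ is stable. For arbitrary $P_0$, optimality of $L_t$ gives $P_t\le\Phi P_{t-1}\Phi^T+LL^T$. Therefore
$$P_t^0\le P_t\le P+\Phi^tP_0(\Phi^T)^t,\tag{13}$$
and $P_t\to P$.

*Poles.* From (4),
$$L^T=EP-FP\Phi^T,\qquad E^TL^T=I,\qquad F^TL^T=\Phi^T.\tag{14}$$
Let $\Phi^Ta=\alpha a$ with $a\neq0$ and $\rho=|\alpha|\in(0,1)$. Scale $a$ so that $u=Pa$ is a unit vector. By (14), $L^Ta=(E-\alpha F)u$ and
$$(\alpha E^T-F^T)(E-\alpha F)u=0.$$
Put $s=|Eu|^2+|Fu|^2$ and $b=u^*E^TFu$. Multiplying by $u^*$ gives $\alpha s=\alpha^2b+\bar b$. Consequently,
$$\rho(s-2|b|)\le(1-\rho)^2|b|.$$
Let $\Delta=\min_{|\lambda|=1}|M(\lambda)u|$. Then $\Delta\ge\delta$ and $\Delta^2=s-2|b|$. Also $|Eu|\le f+\Delta$, so $|b|\le f(f+\Delta)$. Hence
$$\frac{(1-\rho)^2}\rho\ge\frac{\Delta^2}{f(f+\Delta)}\ge\frac{\delta^2}{f(f+\delta)}.$$
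The left side decreases on $(0,1)$ and equals the right side at $\rho=f/(f+\delta)$. This proves (7). $\square$

### Proof of Theorem 2

*(i)* For the chain (8), put $x^{\nu+1}=0$. The components of $M(\lambda)x$ are
$$\delta'x^0\qquad\text{and}\qquad b_kx^k-\lambda fx^{k+1}\quad(0\le k\le\nu).$$
Thus $\|F\|=f$ and $\operatorname{rank}F=\nu$. Let $\tilde M$ be the pencil obtained by replacing $b_0$ with zero. Expanding the squares gives
$$|\tilde M(\lambda)x|^2=\delta'^2|x|^2+\sum_{k=1}^\nu|b_kx^{k+1}-\bar\lambda fx^k|^2.$$
This is the commutation relation of the harmonic-oscillator creation operator, restricted to finitely many levels. Since $\|M-\tilde M\|=\varepsilon$, we have $\delta_0\ge\delta'-\varepsilon=\delta$. The chain is therefore of class $(f,\delta)$.

The columns of $E$ have disjoint supports, and $FPF^T$ is diagonal whenever $P$ is. So $P_t^0$ is diagonal. Write its entries as $p_{k,t}$, set $p_{\nu+1,t}=0$, and put $\mu'=f^2/\delta'^2$. For $1\le k\le\nu$, (3) becomes
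$$f^2p_{k,t}=\frac{\mu'}k\left(1+f^2p_{k+1,t-1}\right).$$
It follows that
$$1+f^2p_{1,t}=e_{\min(t,\nu)}(\mu').\tag{15}$$
Let $t\to\infty$, then $\varepsilon\to0$ and $\nu\to\infty$. Together with Theorem 1, this proves (i).

*(ii)* Take
$$A=\operatorname{diag}\left(0,\frac f{f+\delta}\right),\quad G=[1;0],\quad C=[f+\delta,\ 0],$$
with $H=0$, $Q=(f+\delta)^{-2}I$ and $R=1$. After reordering rows, $E=(f+\delta)I$ and $F=\operatorname{diag}(0,f)$. The margin is $\delta$, one pole is $f/(f+\delta)$, and $\|P_\infty\|=1/(\delta(\delta+2f))$. $\square$

### An estimate on the disc

The least-squares information matrix of (2) is the matrix of the quadratic form $\|r\|^2$. For $t>\ell$, the error variance of the estimate of $a^Tx_{t-\ell}$ is therefore the supremum of $(a^Tx_\ell)^2$ over sequences with $\|r\|\le1$ that vanish for $j\ge t$. This increases with $t$. Hence $S_\ell$ exists whenever the following supremum is finite, and
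$$\|S_\ell\|=\sup\{|x_\ell|^2:\ x\text{ finitely supported},\ \|r\|\le1\}.\tag{16}$$

We estimate this by differentiating the pointwise left inverse, as in the $\bar\partial$ approach to the corona problem; compare [15]. Let $\mathbb D$ be the unit disc and let $dA$ be area measure, normalized to give $\mathbb D$ mass one. Write $\partial=\partial/\partial\lambda$. Define
$$M^+=(M^*M)^{-1}M^*,\quad \Pi=I-MM^+,\quad Y=\Pi FM^+,\quad \kappa=\|Y\|^2,$$
$$\Gamma(\lambda,w)=\log\left|\frac{1-\bar w\lambda}{\lambda-w}\right|^2,\qquad U(\lambda)=\int_{\mathbb D}\Gamma(\lambda,w)\kappa(w)\,dA(w).$$

**Lemma 3.** *We have $\kappa\le\mu$, $\ U(\lambda)\le\mu(1-|\lambda|^2)$ and $\int_{\mathbb D}\kappa\,dA\le\operatorname{rank}F$. For every square-summable $x$, there is a nonnegative harmonic function $\Psi$ on $\mathbb D$ with $\Psi(0)\le\|r\|^2$ such that, for all $\ell\ge0$,*
$$\delta|x_\ell|\le\|r\|+\int_{\mathbb D}|\lambda|^\ell\sqrt{\kappa\,e^U\Psi}\ dA.\tag{17}$$

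*Proof.* The bound $\kappa\le\mu$ follows from $\|M^+\|\le1/\delta$. Green's formula states that a smooth function $\phi$ equals the harmonic extension of its boundary values minus $\int\Gamma\,\partial\bar\partial\phi\,dA$. Applied to $|\lambda|^2$, it gives $\int\Gamma(\lambda,w)\,dA(w)=1-|\lambda|^2$. This proves the bound on $U$.

Direct differentiation gives
$$\bar\partial M^+=-(M^*M)^{-1}F^T\Pi=-M^+Y^*,\qquad \partial\Pi=Y,\qquad \bar\partial Y=Y^*Y-YY^*,$$
$$\partial\bar\partial\log\det M^*M=\operatorname{tr}YY^*\ge\kappa.$$
By the Cauchy–Binet formula, $\det M^*M$ is a sum of squared moduli of polynomials of degree at most $\operatorname{rank}F$. Its logarithm is subharmonic on $\mathbb C$ and is at most $2(\operatorname{rank}F)\log|\lambda|+O(1)$ at infinity. Jensen's formula then bounds the total mass of $\partial\bar\partial\log\det M^*M\,dA$ by $\operatorname{rank}F$.

Put $h=Fx_0$ and $\psi=|\Pi h|^2$. Since $\Pi Y=Y$,
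$$|\partial\psi|^2\le\psi|Yh|^2,\qquad \partial\bar\partial\psi=|Yh|^2-|Y^*h|^2,\qquad |Y^*h|^2\le\kappa\psi.$$
So $\partial\bar\partial\log(\psi+c)\ge-\kappa$ for every $c>0$. Let $\Psi$ be the harmonic extension of the boundary values of $\psi$. Apply Green's formula and Jensen's inequality, and let $c\to0$. This gives
$$\psi\le e^U\Psi.$$

On the unit circle, put $\check x=\sum_jx_j\lambda^{-j}$ and $\check r=\sum_{j\ge0}r_j\lambda^{-j}$. Then
$$M\check x=\check r-\lambda h.$$
Applying $\Pi$ gives $\psi\le|\check r|^2$ almost everywhere on the circle, so $\Psi(0)\le\|r\|^2$.

Now apply $M^+$, multiply by $\lambda^\ell$ and average over the circle. By Stokes' theorem, the circle average of $\lambda\phi$ is $\int_{\mathbb D}\bar\partial\phi\,dA$. Therefore
$$x_\ell=\frac1{2\pi}\int_0^{2\pi}\lambda^\ell M^+\check r\,d\theta+\int_{\mathbb D}\lambda^\ell M^+Y^*h\,dA,$$
with $\lambda=e^{i\theta}$ in the first integral. That term has norm at most $\|r\|/\delta$. In the second, $|M^+Y^*h|\le\sqrt{\kappa\psi}/\delta$. This proves (17). $\square$

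### Proof of Theorem 3

The lower bound follows from (15) as $\varepsilon\to0$.

If $\mu\le\nu$, Markov's inequality for a Poisson variable gives
$$e^{-\mu}e_\nu(\mu)\ge1-\frac\mu{\nu+1}\ge\frac1{\nu+1}.$$
The upper bound then follows from Theorem 1. So assume $\mu>\nu$, and put $\Lambda=\log(\mu/\nu)$.

For $y>0$ and $\rho=e^{-y/2}$, the set $\{\lambda:\Gamma(\lambda,w)>y\}$ is a Euclidean disc with center and radius
$$c=\frac{w(1-\rho^2)}{1-\rho^2|w|^2},\qquad q=\frac{\rho(1-|w|^2)}{1-\rho^2|w|^2}.$$
These satisfy
$$q\le\rho,\qquad \frac q{1-|c|}=\frac{\rho(1+|w|)}{1+|w|\rho^2}\le2\rho.$$
The disc thus has $dA$-measure at most $e^{-y}$. The mean value property and Harnack's inequality give
$$\int_{\{\Gamma>y\}}\Psi\,dA=q^2\Psi(c)\le\frac{2q^2}{1-|c|}\Psi(0)\le4e^{-y}\Psi(0).$$
Integrating over levels, and using $\nu\ge2$, we obtain for every $w$
$$\int_{\mathbb D}e^{\nu\min(\Gamma,\Lambda)}\Psi\,dA\le\Psi(0)\left[1+4\nu\int_0^\Lambda e^{(\nu-1)y}dy\right]\le8\left(\frac\mu\nu\right)^{\nu-1}\Psi(0).\tag{18}$$

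Split $\Gamma=\min(\Gamma,\Lambda)+(\Gamma-\Lambda)_+$ in the definition of $U$. By symmetry of $\Gamma$ and the area bound, the second part contributes at most $\mu e^{-\Lambda}=\nu$. By Lemma 3, $\kappa\,dA\le\nu\,d\chi$ for some probability measure $\chi$ on $\mathbb D$. Jensen's inequality gives
$$e^{U(\lambda)}\le e^\nu\int e^{\nu\min(\Gamma(\lambda,w),\Lambda)}d\chi(w).$$
With (18), this yields
$$\int_{\mathbb D}e^U\Psi\,dA\le8e^\nu(\mu/\nu)^{\nu-1}\|r\|^2.$$

Put $B=\nu^2(e\mu/\nu)^\nu$. Apply the Cauchy–Schwarz inequality in (17) with $\ell=0$, and use (16). The result is
$$f^2\|P_\infty\|\le\left(\sqrt\mu+\sqrt{8B}\right)^2.$$
Since $B\ge14\mu$ and $B\ge29$, we have $1+f^2\|P_\infty\|\le10B$. Finally, $\nu!\le e\sqrt\nu(\nu/e)^\nu$ gives $10B\le28\,\nu^{5/2}\mu^\nu/\nu!$. $\square$

### Proof of Theorem 4

On each circle centered at zero, the average of $\sqrt\Psi$ is at most $\sqrt{\Psi(0)}\le\|r\|$. With $s=|\lambda|^2$, Lemma 3 therefore gives
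$$\delta|x_\ell|\le\|r\|\left[1+\sqrt\mu\int_0^1\left(s^\ell e^{\mu(1-s)}\right)^{1/2}ds\right].\tag{19}$$
In particular, (16) is finite.

*(i)* For $\ell\ge\mu$, the inequality $\log s+1-s\le-(1-s)^2/2$ bounds the integrand by $e^{-\mu(1-s)^2/4}$. The integral is at most $\sqrt{\pi/\mu}$. Since $(1+\sqrt\pi)^2<8$, every square-summable sequence satisfies
$$|x_\ell|^2\le8\delta^{-2}\|r\|^2\qquad(\ell\ge\mu).\tag{20}$$
Now use (16).

*(ii)* For $\ell\le\mu$, the maximum of $s^\ell e^{\mu(1-s)}$ on $[0,1]$ is $e^{\mu\mathcal I(\ell/\mu)}\ge1$. The upper bound follows from (16) and (19).

For the lower bound, take the chain (8) with $\nu>\ell$. For $j<\nu$, let $x_j$ have the single nonzero component $x_j^{j+1}=c_j$. Put $x_j=0$ and $c_j=0$ for $j\ge\nu$. Then $r_j$ has the single nonzero component
$$z_j=b_{j+1}c_j-fc_{j+1}.$$
The numbers $z_0,\dots,z_{\nu-1}$ may be prescribed freely, and
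$$c_\ell=\sum_{j=\ell}^{\nu-1}\frac{f^{j-\ell}}{b_{\ell+1}\cdots b_{j+1}}\,z_j.$$
Maximizing over $\sum z_j^2\le1$ in (16) gives
$$f^2\|S_\ell\|\ge\frac{\ell!}{\mu'^\ell}\sum_{k=\ell+1}^\nu\frac{\mu'^k}{k!}.$$
Let $\varepsilon\to0$ and $\nu\to\infty$, and use $\ell!\ge(\ell/e)^\ell$. $\square$

### Proof of Theorem 5

Keep $P$, $L$ and $\Phi$ from the proof of Theorem 1. Fix $a\in\mathbb R^n$ and put $x_j=P(\Phi^T)^ja$. By (14), its residual is $r_j=L^T(\Phi^T)^ja$, and
$$\|r\|^2=a^TPa,\qquad E^Tr_j=F^Tr_{j-1}=(\Phi^T)^ja\quad(j\ge1).\tag{21}$$

We use an exponential weight, in the manner of Combes and Thomas [18]. Let $\beta=1/(4\sqrt\mu)$ and $\sigma=e^{-\beta}$. Since $\mu\ge1$,
$$\sigma^{-1/2}<1+\mu^{-1/2},\qquad(\sigma^{-1/2}-\sigma^{1/2})\sqrt\mu\le\tfrac13.$$
The first inequality and (7) show that $\|x\|_\sigma<\infty$.

Let $x'$ be finitely supported, with $x'_0=x_0$ and residual $r'$. Put $u=x-x'$. Since $u_0=0$, summation by parts using (21) gives
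$$\langle r,r-r'\rangle_\sigma=(\sigma^{-1}-1)\sum_j\sigma^{-j}r_j^TFu_{j+1}\le(\sigma^{-1/2}-\sigma^{1/2})f\|r\|_\sigma\|u\|_\sigma.$$
Lemma 1 gives $\delta\|u\|_\sigma\le\|r\|_\sigma+\|r'\|_\sigma$. Hence
$$\|r\|_\sigma\le\|r'\|_\sigma+\tfrac13\left(\|r\|_\sigma+\|r'\|_\sigma\right),$$
that is, $\|r\|_\sigma\le2\|r'\|_\sigma$. Minimize over $x'$, and apply Lemma 2(b) and (10). Since $x_0^TP^{-1}x_0=a^TPa$,
$$\|r\|_\sigma^2\le4e^{\mu(1-\sigma)}a^TPa\le4e^{\beta\mu}a^TPa.\tag{22}$$

In particular,
$$|r_{t-1}|^2\le4e^\beta\epsilon_t\,a^TPa\le6\epsilon_t\,a^TPa.$$
By (13) and (21), $a^TP_ta\le a^TPa+f^2\|P_0\||r_{t-1}|^2$. This proves the upper bound.

The pencil $E-\lambda\sqrt\sigma F$ also satisfies the bounds with constants $f$ and $\delta$. For that pencil, the sequence $\sigma^{-j/2}x_j$ has residual $\sigma^{-j/2}r_j$. Applying (20) with $\ell=t\ge\mu$, and then (22), gives
$$|Fx_t|^2\le32\mu\,\epsilon_t\,a^TPa.$$
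Now replace $x_j$ by zero for $j\ge t$. This changes $r_{t-1}$ to $r_{t-1}+Fx_t$ and removes all later residuals. By (10),
$$x_0^T(P_t^0)^{-1}x_0\le\|r\|^2+|r_{t-1}|^2+2|Fx_t|^2\le(1+70\mu\,\epsilon_t)\,x_0^TP^{-1}x_0.$$
Since $x_0=Pa$ is arbitrary and $P_t\ge P_t^0$, the lower bound follows. The statement about the chains follows from (15). $\square$

## References

[1] P.K. Kitanidis. Unbiased minimum-variance linear state estimation. *Automatica*, 23:775–778, 1987.

[2] S. Gillijns and B. De Moor. Unbiased minimum-variance input and state estimation for linear discrete-time systems. *Automatica*, 43:111–116, 2007.

[3] S. Gillijns and B. De Moor. Unbiased minimum-variance input and state estimation for linear discrete-time systems with direct feedthrough. *Automatica*, 43:934–937, 2007.

[4] S.Z. Yong, M. Zhu and E. Frazzoli. A unified filter for simultaneous input and state estimation of linear discrete-time stochastic systems. *Automatica*, 63:321–329, 2016.

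[5] M. Darouach and M. Zasadzinski. Unbiased minimum variance estimation for systems with unknown exogenous inputs. *Automatica*, 33:717–719, 1997.

[6] H. Fang and R.A. de Callafon. On the asymptotic stability of minimum-variance unbiased input and state estimation. *Automatica*, 48:3183–3186, 2012.

[7] M.A. Abooshahab, M.M.J. Alyaseen, R.R. Bitmead and M. Hovd. Simultaneous input & state estimation, singular filtering and stability. arXiv:2008.09217, 2020.

[8] S.Z. Yong, M. Zhu and E. Frazzoli. Simultaneous input and state estimation with a delay. *IEEE Conference on Decision and Control*, 2015.

[9] J.B. Rawlings, T. Quah and M.A. Müller. On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925, 2026.

[10] R. Eising. Between controllable and uncontrollable. *Systems & Control Letters*, 4:263–264, 1984.

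[11] P. Gahinet and A.J. Laub. Algebraic Riccati equations and the distance to the nearest uncontrollable pair. *SIAM Journal on Control and Optimization*, 30, 1992.

[12] A. Tsiamis and G.J. Pappas. Linear systems can be hard to learn. *IEEE Conference on Decision and Control*, 2021.

[13] A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G.J. Pappas. Learning to control linear systems can be hard. *Conference on Learning Theory*, 2022.

[14] S. Treil. Lower bounds in the matrix corona theorem and the codimension one conjecture. *Geometric and Functional Analysis*, 14, 2004.

[15] S. Treil and B.D. Wick. Analytic projections, the corona problem and geometry of holomorphic vector bundles. *Journal of the American Mathematical Society*, 22:55–76, 2009.

[16] R. Nikoukhah, A.S. Willsky and B.C. Levy. Kalman filtering and Riccati equations for descriptor systems. *IEEE Transactions on Automatic Control*, 37:1325–1342, 1992.

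[17] B. Berndtsson and L. Lempert. A proof of the Ohsawa–Takegoshi theorem with sharp estimates. *Journal of the Mathematical Society of Japan*, 68:1461–1472, 2016.

[18] J.M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.
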